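# ONE INEQUALITY FOR THE VALIDITY OF A TREATMENT-ANCHORED PROXY TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does the corrected AO-CES test for hidden confounding keep its level when six of its regressions are estimated? The original proof computes the exact bias of the fitted score, bounds five remainder terms, and uses an assumption of mean-square score consistency for the sampling error and the variance. This note replaces those steps by one inequality. The six partial derivatives of the score are its six regression residuals. A truncated Taylor expansion therefore controls the numerator and denominator of the test statistic together. The proof is elementary, needs no separate zero-variance case, and gives the full theorem without the score-consistency assumption.

## 1 INTRODUCTION

An observational study may find that medicated patients recover better because household resources improve both access and recovery. A noisy income record can reveal this problem. The Anchored Orthogonal Confounding-Evidence Screen (AO-CES) of Anonymous (2027) computes how far such a proxy moves the predicted treatment. It then tests whether this shift, the *anchor*, is associated with the adjusted outcome.

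The main theorem of that paper says that a corrected test controls false positives even though the anchor and its auxiliary regressions are learned. With known regressions, this is the central limit theorem followed by a union bound. The work lies in showing that fitting changes neither the scaled sample mean of the score nor its sample standard deviation.

Both changes can be bounded at once. We write the fitted-minus-true score as a centered part that is small in $L_2$, plus a remainder that is much smaller in $L_1$. Neither the mean nor the variance of the fitted score is ever calculated.

### 1.1 Related work and the remaining gap

The proof in Anonymous (2027, Appendix A.5) follows the usual division into a bias term and an empirical-process term (Chernozhukov et al., 2018; Kennedy, 2022). The correction is an instance of locally robust estimation with generated regressors (Escanciano & Pérez-Izquierdo, 2026). The test, its orthogonality, the original theorem, and the final Bonferroni step all come from Anonymous (2027).

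The closest argument to ours is that of Syrgkanis (2017), from which we take the idea of expanding the score one record at a time. He assumes a bounded gradient and Hessian. Mackey et al. (2018) allow unbounded derivatives with fourth moments. Neither result covers the AO-CES theorem, under whose hypotheses the linear Taylor term can have infinite variance (Section 5). For a product of two residuals, Shah & Peters (2020, Remark 7) observe that regression rates imply their weighted-error conditions when the conditional variances are square-integrable. We need only square-integrable residuals.

Our other tools are also familiar. Truncation into an $L_2$ part and an $L_1$ part is classical in proofs of the weak law. Here it stands in for a moment inequality such as that of von Bahr & Esseen (1965). Comparing sample standard deviations by the triangle inequality is standard; see Chernozhukov & Shi (2026) for a recent use. The contribution is to combine these tools so that one estimate suffices.

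### 1.2 Contributions

This note gives (1) one finite-sample bound in place of the separate bias, sampling-error, and fitted-variance arguments **(Proposition 1)**; (2) the validity theorem at full strength, with one hypothesis removed and no case distinction **(Theorem 1)**; and (3) an example showing that the removed hypothesis does not follow from the others **(Section 5)**. The complete proof consists of Section 3.1 and Appendices A.1–A.3.

## 2 OBSERVED DATA AND THE CORRECTED TEST

### 2.1 Six regressions and one score

A record is $O=(\boldsymbol W,\boldsymbol C_T,\boldsymbol C_Y,T,Y)$. It contains proxies, two sets of recorded covariates, a treatment, and an outcome. As in Anonymous (2027, Section 2.1), $T$ and $Y$ are square-integrable throughout. Put $X=(\boldsymbol W,\boldsymbol C_T)$, $C=\boldsymbol C_T$, and $V=(T,\boldsymbol C_Y)$. The first three regressions are

$$m_1=\mathbb E[T\mid X],\qquad m_0=\mathbb E[T\mid C],\qquad g=\mathbb E[Y\mid V].$$

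The anchor is $A_0=m_1-m_0$, and the adjusted outcome is $R_Y=Y-g$. Fix transformations $h_1,\dots,h_J$ with bounded first and second derivatives. For each $j$, the other three regressions are

$$r_j=\mathbb E[h_j(A_0)\mid V],\qquad q_j=\mathbb E[R_Yh_j'(A_0)\mid X],\qquad k_j=\mathbb E[R_Yh_j'(A_0)\mid C].$$

All six responses are square-integrable, because $h_j$ is Lipschitz and $h_j'$ is bounded. So are the six regressions and their residuals. The corrected score is

$$\psi_j=(Y-g)\{h_j(m_1-m_0)-r_j\}+q_j(T-m_1)-k_j(T-m_0). \tag{1}$$

The last two products have conditional mean zero given $X$ and $C$, respectively. Hence $\mathbb E\psi_j$ equals the ideal outcome moment

$$\theta_{Y,j}(A_0)=\mathbb E[R_Y\{h_j(A_0)-r_j\}].$$

### 2.2 The fitted test

Development data supply an estimate of each regression, as a function of that regression's own predictors. Substituting these estimates in Equation (1) gives $\widehat\psi_j$. The test sample consists of $n\ge2$ i.i.d. records from a fixed law, independent of the development data. Expectations and norms $\|\cdot\|_p$ hold the development data fixed, whereas $\mathbb P$ is unconditional.

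For a function $f$ of a record, let $P_nf$ and $s(f)$ be its test-sample mean and standard deviation. We use divisor $n-1$ for the variance; divisor $n$ changes no limit below. With a fixed floor $\tau>0$ and the standard normal distribution function $\Phi$, define

$$Z_j=\frac{\sqrt n\,|P_n\widehat\psi_j|}{\max\{s(\widehat\psi_j),\tau\}},\qquad p_{Y,\mathrm{corr}}=\min\{1,\,2J[1-\Phi(\max_jZ_j)]\}. \tag{2}$$

The reported value is $p_{\mathrm{AO,corr}}=\max(p_T,p_{Y,\mathrm{corr}})$, where $p_T$ tests treatment relevance. No property of $p_T$ is needed.

## 3 COMPARING THE FITTED AND TRUE SCORES

Fix $j$ and omit it from the notation.

### 3.1 Why differentiate the score?

At a fixed record, Equation (1) is an ordinary function of six numbers, $(g,r,m_1,q,m_0,k)$. Table 1 lists its partial derivatives.

*Table 1: The gradient of the score at the true regression values.*

| Regression $\ell$ | Its predictors | $G_\ell=\partial\psi/\partial\ell$ |
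|---|---|---|
| $g$ | $V$ | $-\{h(A_0)-r\}$ |
| $r$ | $V$ | $-(Y-g)$ |
| $m_1$ | $X$ | $R_Yh'(A_0)-q$ |
| $q$ | $X$ | $T-m_1$ |
| $m_0$ | $C$ | $-\{R_Yh'(A_0)-k\}$ |
| $k$ | $C$ | $-(T-m_0)$ |

Up to sign, each derivative is a regression residual for the predictors in its row. Thus $G_\ell\in L_2$, and

$$\mathbb E[G_\ell\,u]=0\quad\text{for every bounded function }u\text{ of the predictors of }\ell. \tag{3}$$

### 3.2 One measure for two errors

The statistic depends on a score only through its scaled mean and its standard deviation. We therefore measure a change in the score by the seminorm

$$N(f)=\sqrt n\,|P_nf|+s(f).$$

**Lemma 1** (Centered part and remainder). *Let $f,L$ be functions of a record, fixed given the development data. If $L\in L_2$ and $\mathbb EL=0$, then*

$$\mathbb E\,N(f)\le 2\|L\|_2+2\sqrt n\,\|f-L\|_1. \tag{4}$$

Only the remainder pays the factor $\sqrt n$, and it needs no second moment. Appendix A.1 gives the proof.

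## 4 FITTING ERROR AND VALIDITY

### 4.1 A finite-sample bound

Write $\delta_\ell=\widehat\ell-\ell$ for the six regression errors and $\delta=\max_\ell|\delta_\ell|$ for the largest at a given record. Put

$$B=1+\sum_\ell|G_\ell|\in L_2,\qquad M=\max\{1,\|h'\|_\infty,\|h''\|_\infty\}.$$

Neither quantity depends on the fits or on $n$.

**Proposition 1** (Effect of fitting). *If $0<\varepsilon\le1$ and the development data satisfy $\|\delta\|_4\le\varepsilon n^{-1/4}$, then*

$$\mathbb E\,N(\widehat\psi-\psi)\le 76M\|B\|_2\,\varepsilon. \tag{5}$$

Appendix A.2 takes $L$ to be the linear Taylor term, keeping only errors of size at most $\varepsilon$. A larger error satisfies $|\delta_\ell|\le\delta^2/\varepsilon$, so it can join the quadratic remainder.

### 4.2 The validity guarantee

**Theorem 1** (Validity with an estimated anchor). *In the setting of Section 2, suppose that each $\psi_j\in L_2$ and that each regression error in $m_1,m_0,g,r_j,q_j,k_j$ is $o_{\mathbb P}(n^{-1/4})$ in $L_4$. If $\theta_{Y,j}(A_0)=0$ for all $j$, then for every $\alpha\in(0,1)$,*

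$$\limsup_{n\to\infty}\mathbb P(p_{\mathrm{AO,corr}}\le\alpha)\le\alpha. \tag{6}$$

*In particular, this holds when $\mathbb E[Y\mid V,A_0]=\mathbb E[Y\mid V]$.*

The last equality is what Assumption 2 of Anonymous (2027) supplies in the absence of hidden confounding. The statement therefore contains their Theorem 1, which also assumes $\|\widehat\psi_j-\psi_j\|_2=o_{\mathbb P}(1)$. Scores with zero variance and arbitrary dependence across transformations are allowed. Appendix A.3 gives the proof.

## 5 AN EXAMPLE WITH ONLY TWO MOMENTS

Take constant covariates and independent variables $U_T,e,U_Y,S$. Let $U_T,e$ be standard normal, let $U_Y$ have Student's distribution with three degrees of freedom, and let $S$ be a fair random sign. Set

$$\boldsymbol W=(U_T,U_Y),\qquad T=U_T+e,\qquad Y=T+SU_Y.$$

Then $A_0=U_T$, $R_Y=SU_Y$, and $q=k=0$. Since $R_Y$ is independent of $(U_T,T)$, the true score is centered and square-integrable.

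Suppose five regressions are exact and $\widehat m_1=U_T+\delta$, where $\delta=n^{-1/2}|U_Y|^{1/2}$. Then $\|\delta\|_4=3^{1/4}n^{-1/2}$, so Theorem 1 applies, and

$$\widehat\psi-\psi=R_Y\{h(U_T+\delta)-h(U_T)\}.$$

**The removed assumption is restrictive.** For $h(a)=a$, we have $\|\widehat\psi-\psi\|_2^2=n^{-1}\mathbb E|U_Y|^3=\infty$. The test is asymptotically valid although its fitted score has infinite variance at every $n$.

**An untruncated variance bound would not suffice.** For $h=\tanh$, dominated convergence gives $\|\widehat\psi-\psi\|_2\to0$, so all the original hypotheses hold. Yet the linear Taylor term $R_Yh'(U_T)\delta$ has infinite variance. The variance calculation of Syrgkanis (2017) therefore does not reach the original theorem.

## 6 DISCUSSION AND LIMITATIONS

The original proof is already short, and ours uses the same orthogonality. The saving is in what must be checked. Six first derivatives replace the exact bias identity, and one Cauchy–Schwarz bound replaces the five product bounds. The same inequality handles the standard deviation. Truncation occurs only in the analysis, so the test is unchanged.

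The guarantee remains asymptotic for each fixed law, and the regression rates must still be established for the chosen learners. Reading a rejection as evidence of confounding still requires the measurement assumptions of Anonymous (2027). Their appendix also gives a variant with unequal regression rates. Appendix B recovers it using their remainder calculation, which we do not claim to simplify.

## A PROOFS

### A.1 Centered part and remainder

*Proof of Lemma 1.* Since $L$ is centered, $\mathbb E[n(P_nL)^2]=\mathbb E[s(L)^2]=\|L\|_2^2$. Hence $\mathbb EN(L)\le2\|L\|_2$.

As a seminorm on the vector of $n$ sample values, $N$ equals $2/\sqrt n$ at each coordinate vector. The triangle inequality therefore gives

$$N(f)\le N(L)+\frac2{\sqrt n}\sum_{i=1}^n|(f-L)(O_i)|.$$

Take expectations. □

### A.2 The effect of fitting

*Proof of Proposition 1.* Set

$$L=\sum_\ell G_\ell\,\delta_\ell\,\mathbf 1\{|\delta_\ell|\le\varepsilon\}.$$

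Then $|L|\le\varepsilon B$, and $\mathbb EL=0$ by Equation (3). Also, $L$ differs from the linear Taylor term $\sum_\ell G_\ell\delta_\ell$ by at most $B\delta^2/\varepsilon$.

At a fraction $t\in[0,1]$ of the way from the true to the fitted values, each of the 36 second partial derivatives of Equation (1) has the form

$$0,\qquad\pm1,\qquad\pm h'(\cdot),\qquad\text{or}\qquad\pm(R_Y-t\delta_g)h''(\cdot).$$

Each is at most $M(B+\delta)$ in magnitude, because $B\ge1+|R_Y|$. Taylor's theorem now gives, at every record,

$$|\widehat\psi-\psi-L|\le\{B/\varepsilon+18M(B+\delta)\}\,\delta^2.$$

Since $\sqrt n\,\|\delta^2\|_2\le\varepsilon^2$ and $\|\delta\|_2\le1\le\|B\|_2$, Cauchy–Schwarz yields

$$\sqrt n\,\|\widehat\psi-\psi-L\|_1\le(1/\varepsilon+36M)\|B\|_2\,\varepsilon^2\le37M\|B\|_2\,\varepsilon.$$

Lemma 1 gives Equation (5). □

### A.3 Fitted-anchor validity

*Proof of Theorem 1.* Fix $j$. For $a>0$ and $0<\varepsilon\le1$, Proposition 1 and Markov's inequality, applied conditionally on the development data, give

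$$\mathbb P\{N(\widehat\psi-\psi)>a\}\le\mathbb P\{\|\delta\|_4>\varepsilon n^{-1/4}\}+76M\|B\|_2\,\varepsilon/a.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that

$$\sqrt n\,|P_n\widehat\psi-P_n\psi|+|s(\widehat\psi)-s(\psi)|\le N(\widehat\psi-\psi)=o_{\mathbb P}(1). \tag{A.1}$$

Under the null, $\psi$ is centered, with finite variance $\sigma^2\ge0$. Let $\xi$ be standard normal. By the central limit theorem and the law of large numbers, $(\sqrt nP_n\psi,\,s(\psi))$ converges in distribution to $(\sigma\xi,\sigma)$. Equation (A.1) gives the same limit for $\widehat\psi$. The map $(x,y)\mapsto|x|/\max(y,\tau)$ is continuous everywhere, so

$$Z_j\ \xrightarrow{d}\ \frac{\sigma|\xi|}{\max(\sigma,\tau)}\le|\xi|.$$

Put $z=\Phi^{-1}(1-\alpha/(2J))$. Since $[z,\infty)$ is closed, $\limsup_n\mathbb P(Z_j\ge z)\le\mathbb P(|\xi|\ge z)=\alpha/J$. The event $p_{\mathrm{AO,corr}}\le\alpha$ requires $Z_j\ge z$ for some $j$. A union bound proves Equation (6).

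Finally, if $\mathbb E[R_Y\mid V,A_0]=0$, conditioning on $(V,A_0)$ shows that every $\theta_{Y,j}(A_0)$ vanishes. □

## B UNEQUAL REGRESSION RATES

This appendix is not used in the proof of Theorem 1. It recovers the variant in Anonymous (2027, Appendix A.5).

Let the regression errors be square-integrable and put $\Delta=\delta_{m_1}-\delta_{m_0}$. In place of the individual $L_4$ rates, assume for each $j$ that $\|\widehat\psi-\psi\|_2=o_{\mathbb P}(1)$ and that

$$b_n=\tfrac12\|h''\|_\infty\|R_Y\|_2\|\Delta\|_4^2+\|\delta_g\|_2\big(\|h'\|_\infty\|\Delta\|_2+\|\delta_r\|_2\big)+\|\delta_q\|_2\|\delta_{m_1}\|_2+\|\delta_k\|_2\|\delta_{m_0}\|_2$$

is $o_{\mathbb P}(n^{-1/2})$. Write $D=\widehat\psi-\psi$ and $H=h(A_0+\Delta)-h(A_0)$. Multiplying out Equation (1) gives

$$D-\sum_\ell G_\ell\delta_\ell=R_Y\{H-h'(A_0)\Delta\}-\delta_g(H-\delta_r)-\delta_q\delta_{m_1}+\delta_k\delta_{m_0}.$$

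Each $G_\ell\delta_\ell$ is integrable and has mean zero by Table 1. Taylor's theorem and Cauchy–Schwarz therefore give $|\mathbb ED|\le b_n$. Lemma 1 with $L=D-\mathbb ED$ yields

$$\mathbb EN(D)\le2\|D\|_2+2\sqrt n\,b_n=o_{\mathbb P}(1).$$

Conditional Markov's inequality gives Equation (A.1), and the rest of Appendix A.3 applies unchanged. □
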